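# Minimax Regret for Online Prediction of Entangled Quantum Measurements

Claude

*Autonomous unpublished manuscript*

## Abstract

In each of $T$ rounds a learner predicts, under the logarithmic loss, the outcome of a joint measurement of $k$ copies of a $d$-level quantum system. Nature chooses the measurements and the outcomes, and the learner is compared with the best quantum state in hindsight. We determine how the minimax regret depends on $k$.

Assume $k\le d^2$ and $T\sqrt k\ge d\min(k,d)$. For states with any fixed positive amount of depolarizing noise, the regret is $\Theta(k^{3/4}\sqrt{dT})$ when $Tk^{3/2}\le d^3$, and $\frac{d^2-1}{2}\log(Tk^{3/2}/d^3)+O(d^2)$ otherwise. For the class of all states we determine it up to a factor $O(\log d)$. For fixed $k$, $d\le T\le d^3$, and a shrinking neighborhood of the maximally mixed state, we also find the leading constant as $d\to\infty$. The main tool is an inequality that bounds, for every outcome, the log-likelihood lost when a state is replaced by a Wishart matrix.

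## 1. Introduction

Heidari, Jacquet and Szpankowski studied online regression with the logarithmic loss through the Shtarkov sum, and applied their analysis to the Born rule. They gave an upper bound on the regret when each round involves one polarized photon. A general quantum experiment differs from this in two ways. The dimension may be large, and several copies of the system may be measured jointly in an entangled basis.

The second feature has no classical counterpart. Observing $k$ independent symbols together reveals no more than observing them one at a time. We ask how much harder entanglement makes prediction.

Let $\mathcal D$ be the set of states on $\mathbb C^d$, $d\ge2$, that is, positive semidefinite matrices of trace one. In round $t$ the feature $\mathbf x_t$ is a measurement (POVM) on $(\mathbb C^d)^{\otimes k}$. This is a family of operators $\mathbf x_t(y)\succeq0$ that sum, or integrate against a reference measure, to the identity. The learner chooses a distribution $Q_t$ on labels, and nature reveals $y_t$.

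Write $A_t=\mathbf x_t(y_t)$ and $P_A(\rho)=\operatorname{tr}(A\rho^{\otimes k})$. The regret against a state $\rho$ is
$$
\sum_{t=1}^T\log P_{A_t}(\rho)-\sum_{t=1}^T\log Q_t(y_t).
$$
The regret against a class $\mathcal C\subseteq\mathcal D$ is the supremum over $\rho\in\mathcal C$. The labels need not be generated by any state.

**Fixed Design:** The learner knows $\mathbf x^T$ in advance. We write $r_T^*(\mathcal C)$ for the minimax regret of the worst such design.

**Sequential Design:** Nature chooses $\mathbf x_t$ after seeing the past. We write $r_T^a(\mathcal C)$ for the minimax regret.

Clearly $r_T^*\le r_T^a$. We prove upper bounds for $r_T^a$ and lower bounds for $r_T^*$, so $r_T$ may stand for either one.

**Main Contribution.** Theorem 2 shows that for noisy states, in the range stated in the abstract, $T$ joint measurements of $k$ copies are as hard to predict as $Tk^{3/2}$ measurements of single copies. Thus entanglement multiplies the effective number of copies by $\sqrt k$. The regret passes from square-root to logarithmic growth at $Tk^{3/2}\asymp d^3$, and adaptivity does not change its order.

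Theorem 3 treats all states, at the price of a factor $O(\log d)$, and shows that the effect of entanglement saturates at $k=d^2$. Theorem 4 gives the exact leading constant near the maximally mixed state, for fixed $k$ and $d\le T\le d^3$. Corollary 5 derives an exponential strong converse for tomography.

The difficulty is that $\log P_A$ is concave for $k=1$ but not for $k\ge2$, so online convex optimization over $\mathcal D$ does not apply. Bounds on Fisher information concern typical outcomes, whereas regret concerns all of them. We use instead a pointwise inequality, Lemma 1, in which the loss is governed by the height of a Young diagram.

**Related Work.** Minimax regret for the logarithmic loss goes back to Shtarkov (1987) and Rissanen (1996). Online learning of quantum states was introduced by Aaronson et al. (2018) for Lipschitz losses.

For the logarithmic loss and $k=1$, the known upper bounds are $O(\sqrt{dT\log d})$ (Lin et al., 2021) and $O(d^2\log(d+T))$ (Zimmert et al., 2022; Tseng et al., 2023). Lower bounds were given by Li and Tseng (2026) and by Senge (2026), who obtains $\frac{d^2-1}{2}\log(T/(2.47d^3))$ for $d\le10^5$. For larger $k$ one can apply these upper bounds in dimension $d^k$, or allow all $Tk$ copies to be entangled, as in universal quantum coding (Hayashi, 2010). Neither approach gives the dependence on $k$ found here.

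In tomography, Chen et al. (2023) settled the single-copy case. The gain $\sqrt k$ was found by Chen, Li and Liu (2024) and made tight by Keskin et al. (2026) and Nayak and Zhou (2026). Those results concern estimation from outcomes generated by a true state, and do not give a predictor for arbitrary outcomes.

We borrow several ideas. For $k=1$, Lemma 1 is the usual Gaussian rounding (see Anari et al., 2017). Our analysis of mixtures is the variational one of Kakade and Ng (2005), and modifying experts to cover atypical data follows Takeuchi and Barron (1998). The measurement in our main lower bound is a Gaussian form of the estimator of Pelecanos et al. (2025). Theorem 4 uses the measurement of Keyl (2006).

## 2. Main Results

### 2.1. Problem Formulation

For a fixed design the minimax regret is the logarithm of the Shtarkov sum
$$
S_T(\mathcal C|\mathbf x^T)=\sum_{y^T}\sup_{\rho\in\mathcal C}\prod_{t=1}^TP_{\mathbf x_t(y_t)}(\rho),
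$$
with an integral for continuous labels. We consider $\mathcal D$ and the subclasses
$$
\mathcal D_\eta=\{(1-\eta)\rho+\eta I/d:\rho\in\mathcal D\},\qquad
\mathcal D(b)=\{\rho\in\mathcal D:B(\rho)\le b\},
$$
where $0<\eta<1$ and $B(\rho)=-\log\det(d\rho)$. The first consists of the states that have passed through depolarizing noise of strength $\eta$. The second is a neighborhood of $I/d$.

We put $D=d^2-1$. Subscripts on $O$ and $\Theta$ list the parameters on which constants depend. Our hypothesis on the range is

**(H)** $\quad k\le d^2$ and $T\sqrt k\ge d\min(k,d)$.

The second condition reads $T\ge d$ for $k=1$, and holds for every $k$ once $T\ge d^{3/2}$.

For a Young diagram $\lambda$ with $k$ boxes, let $\lambda_i$ be its row lengths, $\lambda'_j$ its column lengths, and $\ell(\lambda)$ its number of rows. For a set of boxes, $\operatorname{cont}$ denotes the sum of (column index minus row index).

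Let $\Pi_\lambda$ be the projection onto the $\lambda$-isotypic subspace for the permutations of the $k$ tensor factors. These projections sum to $I$ and commute with $M^{\otimes k}$ for every, possibly rectangular, matrix $M$. By Schur–Weyl duality, the general linear group acts on the range of $\Pi_\lambda$ by copies of its irreducible representation $q_\lambda$.

Finally, let $Z$ be an $m\times d$ matrix of independent standard complex Gaussians, and define the Wishart matrix
$$
W_\rho=\rho^{1/2}Z^\dagger Z\rho^{1/2}.
$$

### 2.2. General Result

The following inequality is our main tool. It does not depend on $d$, and it applies when the rank of $W_\rho$ is much smaller than that of $\rho$.

**Lemma 1** *Let $A\succeq0$ satisfy $A=\Pi_\lambda A\Pi_\lambda$, and let $m>\ell(\lambda)$. For every state $\rho$,*
$$
\mathbb E\log P_A(W_\rho)\ge\log P_A(\rho)+k\log(m-\ell(\lambda)).
$$

**Theorem 2** *Let $0<\eta<1$ and assume (H).*

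*(i) If $Tk^{3/2}\le d^3$, then*
$$
r_T(\mathcal D_\eta)=\Theta_\eta\big(k^{3/4}\sqrt{dT}\big).
$$

*(ii) If $Tk^{3/2}\ge d^3$, then $r_T(\mathcal D_\eta)=\Omega_\eta(d^2)$ and*
$$
r_T(\mathcal D_\eta)=\frac{d^2-1}{2}\log\frac{Tk^{3/2}}{d^3}+O_\eta(d^2).
$$

The upper bounds cover all label sets, including binary ones. They are attained by a learner who commits to a $k$-copy state before seeing the measurement. We make no claim about its running time. The lower bounds use one measurement with continuous labels, repeated $T$ times.

**Example 1 (Single copies)** For $k=1$ and noisy states, the regret has order $\sqrt{dT}$ throughout $d\le T\le d^3$. Logarithmic growth begins only at $T\asymp d^3$, although there are only $d^2-1$ parameters.

**Example 2 (A fixed number of copies)** Suppose $N=Tk$ noisy copies are measured in total. In the range of (i) the regret has order $k^{1/4}\sqrt{dN}$. For a classical source the worst-case regret does not depend on how $N$ symbols are grouped.

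### 2.3. Minimax Regret for All States

**Theorem 3** *Let $\Lambda=\log(e+T/d)$. For all $d\ge2$ and $k,T\ge1$,*
$$
r_T(\mathcal D)=O\big(k^{3/4}\sqrt{dT\Lambda}+dk\Lambda\big). \tag{1}
$$
*If $Tk\ge d^2$, then*
$$
r_T(\mathcal D)\le\frac{d^2-1}{2}\log\frac{Tk}{d^2}+O(d^2), \tag{2}
$$
*and (2) is an equality when $k\ge d^2$. Under (H),*
$$
r_T(\mathcal D_{1/2})\le r_T(\mathcal D)\le O(\log d)\,r_T(\mathcal D_{1/2}).
$$

We do not close the logarithmic gap in the last display.

### 2.4. The Leading Constant and a Strong Converse

Put $c(\lambda)=\sum_j(\lambda'_j)^2$. Let $f^\lambda$ be the number of standard tableaux of shape $\lambda$, and define the Plancherel average
$$
c_k=\sum_\lambda\frac{(f^\lambda)^2}{k!}\,c(\lambda).
$$
For example, $c_1=1$, $c_2=3$ and $c_3=16/3$.

**Theorem 4** *Fix $k$, and let $d\to\infty$ with $d\le T\le d^3$ and $0<b=o(d)$. Then*
$$
r_T(\mathcal D(b))=(1+o(1))\sqrt{2c_k\,bT}.
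$$

Because our upper bounds hold for every outcome sequence, they also bound very small success probabilities. The threshold in the next statement is the known one from the tomography papers cited above. The regret bound gives the exponential decay.

**Corollary 5** *There is an absolute constant $c>0$ with the following property. Let $d$ be even, $0<\varepsilon\le c$, $k\le cd/\varepsilon^2$ and $Tk^{3/2}\le cd^3/\varepsilon^2$. For every protocol that adaptively measures $T$ blocks of $k$ copies, there is a state that it estimates within $\varepsilon$ in trace norm with probability at most $e^{-cd^2}$.*

## 3. Proof of Theorem 2

We first prove Lemma 1, then turn it into a learner, and finally prove the lower bound.

**Proof of Lemma 1.** On $(\mathbb C^n)^{\otimes k}$ let $E_{ab}$ be the sum, over the $k$ factors, of $e_ae_b^\dagger$ acting on that factor. We use two standard facts (Goodman and Wallach, 2009).

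- The Casimir operator $\sum_{a,b}E_{ab}E_{ba}$ of $GL_n$ acts on $q_\alpha$ as the scalar $n|\alpha|+2\operatorname{cont}(\alpha)$.
- The restriction of $q_\alpha$ to $GL_{n-1}$ is a sum of representations $q_\beta$ with $\beta\subseteq\alpha$, where $\alpha/\beta$ has at most one box in each column.

For a unit vector $u$ write $\langle X\rangle=\langle u,Xu\rangle$ and $\operatorname{Var}(X)=\|Xu\|^2-|\langle X\rangle|^2\ge0$.

**Lemma 6** *Let $u$ be a unit vector in the range of $\Pi_\lambda$, possibly tensored with an auxiliary space. For orthonormal $e_0,e_1,\dots,e_m$ with $m>\ell=\ell(\lambda)$,*
$$
\sum_{j=1}^m\operatorname{Var}(E_{j0})\ge(m-\ell)\langle E_{00}\rangle.
$$

**Proof** The left side is unchanged by a unitary change of $e_1,\dots,e_m$. Since $\langle E_{j0}\rangle$ is linear in $e_j$, we may assume that it vanishes for $j\le p:=m-1$. After dropping the term $j=m$, it suffices to bound the operator
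$$
K=\sum_{j=1}^pE_{0j}E_{j0}
$$
from below by $(m-\ell)E_{00}$.

Decompose the space under $GL_{p+1}$ acting on $e_0,\dots,e_p$, and then under $GL_p$ acting on $e_1,\dots,e_p$. The components are orthogonal and are labeled by pairs $\beta\subseteq\alpha\subseteq\lambda$. On such a component $E_{00}$ equals $n_0=|\alpha|-|\beta|$. The difference of the two Casimir operators is
$$
n_0^2+K+\sum_{j=1}^pE_{j0}E_{0j}=n_0^2+2K-pn_0+|\beta|,
$$
because $[E_{0j},E_{j0}]=E_{00}-E_{jj}$. The same difference equals $(p+1)|\alpha|-p|\beta|+2\operatorname{cont}(\alpha/\beta)$. Hence
$$
K=pn_0+\operatorname{cont}(\alpha/\beta)-\binom{n_0}{2}.
$$
The $n_0$ boxes of $\alpha/\beta$ lie in distinct columns and in the first $\ell$ rows. Therefore $\operatorname{cont}(\alpha/\beta)\ge\binom{n_0}2-(\ell-1)n_0$, and $K\ge(m-\ell)n_0$. ■

Now assume $P_A(\rho)>0$, since otherwise Lemma 1 is trivial. For $X\in\mathbb C^{m\times d}$ and $a>0$ define
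$$
M=\begin{pmatrix}X\\ \sqrt a\,I_d\end{pmatrix},\qquad
u=M^{\otimes k}(\rho^{1/2})^{\otimes k}A^{1/2},\qquad F(X,a)=\log\|u\|^2,
$$
using the Hilbert–Schmidt norm. The columns of $u$ lie in the range of $\Pi_\lambda$, and
$$
F(X,a)=\log P_A\big(\rho^{1/2}(X^\dagger X+aI)\rho^{1/2}\big).
$$

Adding $\zeta$ to $X_{ji}$ multiplies $M$ on the left by $I+\zeta a^{-1/2}e_je_{m+i}^\dagger$. Thus $u$ is holomorphic in $X$, with $\partial u/\partial X_{ji}=a^{-1/2}E_{j,m+i}u$. Taking means and variances in $u/\|u\|$, we obtain
$$
\frac{\partial^2F}{\partial X_{ji}\partial\bar X_{ji}}=\frac{\operatorname{Var}(E_{j,m+i})}{a},\qquad
\frac{\partial F}{\partial a}=\frac1a\sum_{i=1}^d\langle E_{m+i,m+i}\rangle.
$$
Lemma 6, applied with $e_0=e_{m+i}$ and summed over $i$, gives
$$
\sum_{j,i}\frac{\partial^2F}{\partial X_{ji}\partial\bar X_{ji}}\ge(m-\ell)\frac{\partial F}{\partial a}. \tag{3}
$$

Fix $\epsilon>0$ and put $g(s)=\mathbb EF(\sqrt sZ,(1-s)(m-\ell)+\epsilon)$ for $0\le s\le1$. Here $\|u\|^2\ge\epsilon^kP_A(\rho)$, so the derivatives of $F$ grow at most polynomially. Gaussian integration by parts and (3) give $g'\ge0$. Consequently
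$$
\mathbb E\log P_A(W_\rho+\epsilon\rho)\ge\log P_A(\rho)+k\log(m-\ell+\epsilon).
$$
Monotone convergence as $\epsilon\downarrow0$ proves Lemma 1. ■

**The Learner.** The height in Lemma 1 can be as large as $k$. Under any state, however, it is rarely much larger than $\sqrt k$, so the learner can cheaply give tall diagrams extra weight.

We use the following standard description (see O'Donnell and Wright, 2016). Draw a word of $k$ independent letters from the eigenvalue distribution of $\rho$. Its Robinson–Schensted–Knuth shape is $\lambda$ with probability $\operatorname{tr}(\Pi_\lambda\rho^{\otimes k})$, and $\ell(\lambda)$ is the length of its longest strictly decreasing subsequence.

**Lemma 7** *For every state $\rho$ and $0\le a\le1$,*
$$
\sum_\lambda e^{a\ell(\lambda)}\operatorname{tr}(\Pi_\lambda\rho^{\otimes k})\le e^{10a\sqrt k}.
$$

**Proof** A union bound gives $\Pr(\ell\ge L)\le\binom kL/L!\le(e^2k/L^2)^L$. This is at most $e^{-2L}$ for $L\ge L_0=\lceil e^2\sqrt k\rceil$. Since $e^{aj}-1\le aje^j$,
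$$
\mathbb Ee^{a\ell}\le e^{aL_0}\Big(1+a\sum_{j\ge1}je^{-j}\Big)\le e^{a(L_0+1)}\le e^{10a\sqrt k}.\qquad■
$$

Let $\nu_\rho$ be the law of the random state $W_\rho/\operatorname{tr}W_\rho$.

**Lemma 8** *Fix $m$. Suppose that numbers $h(\lambda)$ and $H$ satisfy, for all states $\rho$, all $\lambda$, and all $A=\Pi_\lambda A\Pi_\lambda\succeq0$,*
$$
\mathbb E\log P_A(W_\rho/m)\ge\log P_A(\rho)-h(\lambda),\qquad
\sum_\lambda e^{h(\lambda)}\operatorname{tr}(\Pi_\lambda\rho^{\otimes k})\le e^H.
$$
*Then for every prior $\pi$ on $\mathcal D$ there is a learner whose regret against every $\rho$ is at most $\mathrm{KL}(\nu_\rho\|\pi)+TH$.*

**Proof** For $\sigma\in\mathcal D$, let $\tau_\sigma$ be the $k$-copy state proportional to $\sum_\lambda e^{h(\lambda)}\Pi_\lambda\sigma^{\otimes k}$. Let $\tau_t$ be the average of $\tau_\sigma$ under the measure proportional to $\prod_{s<t}\operatorname{tr}(A_s\tau_\sigma)\,\pi(d\sigma)$. The learner predicts $Q_t(y)=\operatorname{tr}(\mathbf x_t(y)\tau_t)$. By telescoping and Jensen's inequality,
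$$
\sum_t\log Q_t(y_t)=\log\int\prod_t\operatorname{tr}(A_t\tau_\sigma)\,\pi(d\sigma)
\ge\sum_t\mathbb E_{\nu_\rho}\log\operatorname{tr}(A_t\tau_\sigma)-\mathrm{KL}(\nu_\rho\|\pi).
$$

Consider any $A\succeq0$ with $P_A(\rho)>0$. Put $A_\lambda=\Pi_\lambda A\Pi_\lambda$ and $p_\lambda=P_{A_\lambda}(\rho)/P_A(\rho)$, so that $\sum p_\lambda=1$. By concavity,
$$
\log\operatorname{tr}(A\tau_\sigma)\ge-H+\sum_{p_\lambda>0}p_\lambda\log\frac{e^{h(\lambda)}P_{A_\lambda}(\sigma)}{p_\lambda}.
$$
Since $\mathbb E\log(\operatorname{tr}W_\rho/m)\le0$, the first assumption gives $\mathbb E_{\nu_\rho}\log P_{A_\lambda}(\sigma)\ge\log P_{A_\lambda}(\rho)-h(\lambda)$. Thus $\mathbb E_{\nu_\rho}\log\operatorname{tr}(A\tau_\sigma)\ge\log P_A(\rho)-H$. Summing over the rounds completes the proof. ■

If $m\ge2k$, then $\ell(\lambda)\le m/2$, and Lemma 1 allows $h(\lambda)=2k\ell(\lambda)/m$. Lemma 7 with $a=2k/m$ then allows $H=20k^{3/2}/m$. The regret against $\rho$ is therefore at most
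$$
\mathrm{KL}(\nu_\rho\|\pi)+\frac{20Tk^{3/2}}m,\qquad m\ge2k. \tag{4}
$$
Data processing and the Gaussian formula for relative entropy give
$$
\mathrm{KL}(\nu_\rho\|\nu_\sigma)\le m\big(\operatorname{tr}(\sigma^{-1}\rho)-d-\log\det(\sigma^{-1}\rho)\big). \tag{5}
$$
For $\sigma=I/d$ the right side is $mB(\rho)$.

**Upper Bounds.** In case (i), hypothesis (H) forces $k\le d$ and $T\ge d\sqrt k$. Hence $m=\lceil2\sqrt{Tk^{3/2}/d}\rceil\ge2k$. Take $\pi=\nu_{I/d}$. On $\mathcal D_\eta$ we have $B(\rho)\le d\log(1/\eta)$, so (4) is $O_\eta(k^{3/4}\sqrt{dT})$.

In case (ii) we have $T\sqrt k\ge d^2$. This follows from (H) if $k\ge d$, and from $Tk^{3/2}\ge d^3$ otherwise. Thus $m=\lceil2Tk^{3/2}/d^2\rceil\ge2\max(k,d)$.

Square roots of states lie on the Frobenius unit sphere in the $d^2$-dimensional real space of Hermitian matrices. For $\epsilon\le1$, comparing volumes in a spherical shell shows that any subset of this sphere contains an $\epsilon$-net of size at most
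$$
\frac{(2+\epsilon)^{d^2}-(2-\epsilon)^{d^2}}{\epsilon^{d^2}}\le2d^2(3/\epsilon)^D. \tag{6}
$$
Choose such a net of $\{\rho^{1/2}:\rho\in\mathcal D_\eta\}$ with $\epsilon^2=\eta d/m$. Let $\pi$ be the uniform mixture of the corresponding laws $\nu_\sigma$.

The bracket in (5) is nonnegative, so it is at most its symmetrization in $\rho$ and $\sigma$. If $\|\rho^{1/2}-\sigma^{1/2}\|_F\le\epsilon$, this symmetrization is
$$
\begin{aligned}
\operatorname{tr}(\sigma^{-1}\rho)+\operatorname{tr}(\rho^{-1}\sigma)-2d
&=\|\sigma^{-1/2}(\rho^{1/2}-\sigma^{1/2})+(\rho^{1/2}-\sigma^{1/2})\rho^{-1/2}\|_F^2\\
&\le4d\epsilon^2/\eta.
\end{aligned}
$$
Hence $\mathrm{KL}(\nu_\rho\|\pi)\le\frac D2\log\frac{9m}{\eta d}+4d^2+\log(2d^2)$. With (4), this gives the upper bound in (ii).

**Lower Bounds.** We construct a measurement, estimate the state from it, and convert the estimate into a bound on the Shtarkov sum.

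*The measurement.* For each $\lambda$ with $\ell=\ell(\lambda)\le d$, let $\phi$ be a standard complex Gaussian $d\times\ell$ matrix. The operator $\mathbb E(\phi\phi^\dagger)^{\otimes k}$ commutes with permutations and with all $U^{\otimes k}$, $U$ unitary. It is therefore a scalar $C_\lambda$ on the range of $\Pi_\lambda$, and $C_\lambda>0$ because $\phi$ has rank $\ell$. Thus
$$
\mathbf x(\lambda,\phi)=C_\lambda^{-1}\Pi_\lambda(\phi\phi^\dagger)^{\otimes k}
$$
is a measurement, with Gaussian reference measure for $\phi$. Nature uses it in every round. Write $S_T$ for the resulting Shtarkov sum of $\mathcal D_\eta$.

*The estimate.* To an outcome attach the matrix $X=\phi\phi^\dagger-\ell I$. Let $z$ be a unit vector, $|s|\le1/2$, and $M=(I-szz^\dagger)^{-1}$. When the outcome is generated by $\rho$, the substitution $\phi\mapsto M^{1/2}\phi$ gives
$$
\mathbb E_\rho e^{sz^\dagger Xz}
=\sum_\lambda\Big(\frac{e^{-s}}{1-s}\Big)^{\ell(\lambda)}
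\operatorname{tr}\big(\Pi_\lambda(M^{1/2}\rho M^{1/2})^{\otimes k}\big).
$$
We have $e^{-s}/(1-s)\le e^{s^2}$ and $\operatorname{tr}(M\rho)=1+\frac s{1-s}z^\dagger\rho z$. Apply Lemma 7 to $M^{1/2}\rho M^{1/2}/\operatorname{tr}(M\rho)$. With $\|\cdot\|$ the operator norm, we get
$$
\log\mathbb E_\rho e^{sz^\dagger(X-k\rho)z}\le s^2v
\qquad\text{whenever }v\ge10\sqrt k+2k\|\rho\|.
$$

Put $\hat\rho=(Tk)^{-1}\sum_tX_t$. The norm of a Hermitian matrix is at most twice the maximum modulus of its quadratic form on a $1/4$-net of the unit sphere. There is such a net with at most $81^d$ points. Bounding the maximum by a sum of exponentials, and taking $s=\sqrt{d/(Tv)}$, yields
$$
\mathbb E_\rho\|\hat\rho-\rho\|\le\frac2{Tk}\Big(\frac{6d}s+sTv\Big)=\frac{14}k\sqrt{\frac{dv}T}
\qquad\text{if }Tv\ge4d. \tag{7}
$$

*A family of states.* Fix an integer $1\le n\le d$. Let $\theta=(G,C)$, where $G$ is a traceless Hermitian $n\times n$ matrix and $C\in\mathbb C^{(d-n)\times n}$. Put $\|\theta\|=\max(\|G\|,\|C\|)$. This space has real dimension $D_n=2dn-n^2-1\ge dn/2$. For $\|\theta\|\le1/4$ define
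$$
\sigma_\theta=\frac1n\begin{pmatrix}aI+G&C^\dagger\\ C&C(aI+G)^{-1}C^\dagger\end{pmatrix}\succeq0.
$$
The trace is increasing in $a\in[1/2,1]$. It is at most $3/4$ at $a=1/2$ and at least $1$ at $a=1$, so we can choose $a$ to make it $1$. Adding the norms of the diagonal blocks gives $\|\sigma_\theta\|\le3/(2n)$. The same bound holds for $\rho_\theta=(1-\eta)\sigma_\theta+\eta I/d$.

The linear map
$$
L(M)=\frac n{1-\eta}\Big(M_{11}-\frac{\operatorname{tr}M_{11}}nI,\ M_{21}\Big)
$$
satisfies $L(\rho_\theta)=\theta$ and $\|L(M)\|\le2n\|M\|/(1-\eta)$. Put $v_n=10\sqrt k+3k/n$. By (7), the estimate $L(\hat\rho)$ has mean error at most
$$
\delta=\frac{28n}{(1-\eta)k}\sqrt{\frac{dv_n}T}.
$$

*From estimation to regret.* Draw $\theta$ uniformly from the ball of radius $1/4$. The normalized maximum-likelihood distribution is within relative entropy $\log S_T$ of every model in the class. Hence $\log S_T\ge I(\theta;Y^T)$.

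Let $V$ be the volume of the unit ball of our norm. A random vector of mean norm at most $\delta$ has differential entropy at most $\log V+D_n\log(e\delta)$, by comparison with the density proportional to $e^{-D_n\|\theta\|/\delta}$. Apply this to $\theta-L(\hat\rho)$, and note that $\theta$ has entropy $\log V-D_n\log4$. We obtain
$$
\log S_T\ge D_n\log\frac1{4e\delta}\ge D_n\log\frac{(1-\eta)k\sqrt T}{305\,n\sqrt{dv_n}}
\qquad\text{if }Tv_n\ge4d. \tag{8}
$$

Hypothesis (H) implies $Tv_n\ge4d$, and also $m_0:=\sqrt{Tk^{3/2}/d}\ge\sqrt k$. For $n\ge\sqrt k$ we have $v_n\le13\sqrt k$, so
$$
\log S_T\ge D_n\log\frac{(1-\eta)m_0}{1100\,n}. \tag{9}
$$
Taking $n=d$ gives the lower bound in the expansion of (ii).

For the remaining bounds, take $n=\min(d,\lceil m_0\rceil)$ and $J=\lceil6000/(1-\eta)\rceil^2$. Then $\sqrt k\le n\le2m_0$, and (9) at horizon $JT$ gives $\log S_{JT}\ge D_n$. Maximizing separately over $J$ blocks of rounds shows that $S_{JT}\le S_T^J$. Therefore
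$$
\log S_T\ge\frac{d\min(d,m_0)}{2J}=\Omega_\eta\big(\min(d^2,\ k^{3/4}\sqrt{dT})\big).
$$
This completes the proof of Theorem 2. ■

## References

S. Aaronson, X. Chen, E. Hazan, S. Kale, and A. Nayak. Online learning of quantum states. In *NeurIPS*, 2018.

N. Anari, L. Gurvits, S. Oveis Gharan, and A. Saberi. Simply exponential approximation of the permanent of positive semidefinite matrices. In *FOCS*, 2017.

A. Carbery and J. Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Math. Res. Lett.*, 8, 2001.

S. Chen, B. Huang, J. Li, A. Liu, and M. Sellke. When does adaptivity help for quantum state learning? In *FOCS*, 2023.

S. Chen, J. Li, and A. Liu. An optimal tradeoff between entanglement and copy complexity for state tomography. In *STOC*, 2024.

R. Goodman and N. Wallach. *Symmetry, Representations, and Invariants*. Springer, 2009.

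C. Greene. An extension of Schensted's theorem. *Adv. Math.*, 14, 1974.

J. Haah, A. Harrow, Z. Ji, X. Wu, and N. Yu. Sample-optimal tomography of quantum states. *IEEE Trans. Inf. Theory*, 63, 2017.

M. Hayashi. Universal approximation of multi-copy states and universal quantum lossless data compression. *Comm. Math. Phys.*, 293, 2010.

M. Heidari, P. Jacquet, and W. Szpankowski. Regret for online regression with general log-type losses. Manuscript.

S. Kakade and A. Ng. Online bounds for Bayesian algorithms. In *NIPS 17*, 2005.

U. Keskin, J. Luo, M. Majid, and M. Radzihovsky. Tight lower bounds for state tomography with limited entanglement. arXiv:2609.05718, 2026.

M. Keyl. Quantum state estimation and large deviations. *Rev. Math. Phys.*, 18, 2006.

Y.-H. Li and W.-F. Tseng. Regret lower bound for online learning of quantum states with logarithmic loss, with applications to quantum state tomography and confidence sequences for matrix means. arXiv:2610.21273, 2026.

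C.-M. Lin, Y.-M. Hsu, and Y.-H. Li. Maximum-likelihood quantum state tomography by Soft-Bayes. arXiv:2012.15498, 2021.

A. Nayak and X. Zhou. Optimal low-rank quantum state tomography with bounded-sample joint measurements. arXiv:2609.10514, 2026.

R. O'Donnell and J. Wright. Efficient quantum tomography. In *STOC*, 2016.

A. Pelecanos, J. Spilecki, E. Tang, and J. Wright. Mixed state tomography reduces to pure state tomography. Preprint, 2025.

J. Rissanen. Fisher information and stochastic complexity. *IEEE Trans. Inf. Theory*, 42, 1996.

S. Senge. LAIF: Autoresearch for the rest of us. arXiv:2612.01141, Section 10.30.21, 2026.

Y. Shtarkov. Universal sequential coding of single messages. *Probl. Inf. Transm.*, 23, 1987.

J. Takeuchi and A. Barron. Asymptotically minimax regret by Bayes mixtures. In *ISIT*, 1998.

W.-F. Tseng, K.-C. Chen, Z.-H. Xiao, and Y.-H. Li. Online learning quantum states with the logarithmic loss via VB-FTRL. arXiv:2311.04237, 2023.

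J. Zimmert, N. Agarwal, and S. Kale. Pushing the efficiency-regret Pareto frontier for online learning of portfolios and quantum states. In *COLT*, 2022.

## Appendix A. Proof of Theorem 3

Put $N=Tk$. For $m\ge2k$, set $\eta=md/(md+N)$ and $\rho'=(1-\eta)\rho+\eta I/d$. Then $P_A(\rho')\ge(1-\eta)^kP_A(\rho)$ and $B(\rho')\le d\log(1/\eta)$. By (4) and (5), the regret against $\rho$ is at most
$$
md\log\Big(1+\frac N{md}\Big)+N\log\Big(1+\frac{md}N\Big)+\frac{20Tk^{3/2}}m
\le2md\Lambda+\frac{20Tk^{3/2}}m.
$$
The choice $m=\max(2k,\lceil\sqrt{Tk^{3/2}/(d\Lambda)}\rceil)$ proves (1).

For (2), let $Z$ be $d\times d$ and put $w=\rho^{1/2}+Z/\sqrt N$. Let $\mu_\rho$ be the law of $w^\dagger w/\|w\|_F^2$. The function
$$
\zeta\mapsto\log\|(\rho^{1/2}+\zeta Z)^{\otimes k}A^{1/2}\|_F^2
$$
is subharmonic, and $Z$ is circularly symmetric. Hence $\mathbb E\log P_A(w^\dagger w)\ge\log P_A(\rho)$. Also $\mathbb E\log\|w\|_F^2\le d^2/N$.

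Take a net as in (6) of all square roots of states, with $\epsilon=d/\sqrt N$. Let $\pi$ be the uniform mixture of the corresponding $\mu_\sigma$. A Gaussian shift of length $\epsilon$ has relative entropy $N\epsilon^2=d^2$. By the first display in the proof of Lemma 8, now with experts $\sigma^{\otimes k}$, the regret is at most
$$
\log\big(2d^2(3/\epsilon)^D\big)+2d^2.
$$
This proves (2).

If $k\ge d^2$, then $13d\le v_d\le13k/d$. Thus (8), with $n=d$ and $\eta=1/2$, gives the matching lower bound for every $T$.

Finally, assume (H) and put $\beta=Tk^{3/2}/d^3$. If $\beta\le1$, then $dk\le k^{3/4}\sqrt{dT}$ and $\Lambda=O(\log d)$. So (1) is within a factor $O(\log d)$ of Theorem 2(i). If $\beta\ge1$, Theorem 2(ii) gives $r_T(\mathcal D_{1/2})=\Theta(d^2\log(e\beta))$. In this case $d^2\le Tk\le\beta d^3$, so (2) is $O(d^2\log(e\beta d))$. ■

## Appendix B. Proof of Theorem 4

Constants in this appendix may depend on $k$.

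**Lemma 9** *If $A=\Pi_\lambda A\Pi_\lambda\succeq0$, then, uniformly in $d$, $A$ and $\rho$ as $m\to\infty$,*
$$
\mathbb E\log P_A(W_\rho/m)\ge\log P_A(\rho)-\frac{c(\lambda)}{2m}-O(m^{-3/2}).
$$

**Proof** Assume $P_A(\rho)>0$, and define the $k$-copy state $\omega=(\rho^{1/2})^{\otimes k}A(\rho^{1/2})^{\otimes k}/P_A(\rho)$. Let $\gamma$ be the sum of its $k$ one-copy marginals. We must bound $\mathbb E\log R$, where $R=\operatorname{tr}(\omega(Z^\dagger Z/m)^{\otimes k})$.

By Wick's formula, $\mathbb E(Z^\dagger Z/m)^{\otimes n}=\sum_{\pi\in S_n}m^{\operatorname{cyc}(\pi)-n}\pi$, where $\operatorname{cyc}$ counts cycles. The sum of the transpositions in $S_k$ acts on the range of $\Pi_\lambda$ as $\operatorname{cont}(\lambda)$. Therefore, for $0\le j\le4$,
$$
\mathbb ER^j=1+\frac1m\Big(j\operatorname{cont}(\lambda)+\binom j2\operatorname{tr}\gamma^2\Big)+O(m^{-2}).
$$
Up to errors $O(m^{-2})$, the first, second and fourth moments of $R-1$ are thus $\operatorname{cont}(\lambda)/m$, $\operatorname{tr}\gamma^2/m$ and $0$.

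The variable $R$ is a nonnegative Gaussian polynomial of degree $2k$. The inequality of Carbery and Wright (2001) gives $\Pr(R\le t\,\mathbb ER)=O(t^{1/(2k)})$, so $\mathbb E|\log R|^4=O(1)$. Moreover, for an absolute constant $C$,
$$
\log R\ge(R-1)-\tfrac12(R-1)^2-C|R-1|^3-|\log R|\,\mathbb 1\{R<1/2\}.
$$
Since $\Pr(R<1/2)=O(m^{-2})$, Hölder's inequality bounds the means of the last two terms by $O(m^{-3/2})$.

Every weight of $q_\lambda$ lies in the convex hull of the permutations of $\lambda$. Hence $\operatorname{tr}(\gamma G)\le(\sum_i\lambda_i^2)^{1/2}\|G\|_F$ for Hermitian $G$, and so $\operatorname{tr}\gamma^2\le\sum_i\lambda_i^2$. The identity $2\operatorname{cont}(\lambda)=\sum_i\lambda_i^2-c(\lambda)$ finishes the proof. ■

**Upper Bound.** Under any state, $\mathbb Ec(\lambda)\le c_k$. To see this, break the ties in the random word of Section 3 at random. The result is a uniform permutation, whose shape has the Plancherel law, and strictly decreasing subsequences remain decreasing. By Greene (1974), $\lambda'_1+\dots+\lambda'_j$ is the largest size of a union of $j$ such subsequences. The column lengths for the permutation therefore majorize those for the word, which proves the claim.

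Lemmas 8 and 9 now apply with $H=c_k/(2m)+O(m^{-3/2})$. With $\pi=\nu_{I/d}$, the regret against $\mathcal D(b)$ is at most
$$
mb+\frac{Tc_k}{2m}+O(Tm^{-3/2}).
$$
Take $m=\lceil\sqrt{Tc_k/(2b)}\rceil$, which tends to infinity.

**Lower Bound.** Nature repeats Keyl's measurement. Its labels are $(\lambda,U)$, with Haar reference measure on the unitary matrix $U$. On each copy of $q_\lambda$, its operator is $\dim q_\lambda$ times the projection onto the highest weight vector rotated by $U$.

Let $V_j$ consist of the first $\lambda'_j$ columns of $U$. The matrix coefficient of a highest weight vector is a product of principal minors. Hence, for traceless $\Delta$, the likelihood ratio of $(I+\Delta)/d$ to $I/d$ is
$$
\prod_j\det(I+V_j^\dagger\Delta V_j).
$$

Generate the labels from $I/d$. Then $U$ is Haar distributed and independent of $\lambda$, and the law of $\lambda$ tends to the Plancherel law. Put
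$$
Y_t=U_t\operatorname{diag}(\lambda^{(t)})U_t^\dagger-\frac kdI,\qquad\Gamma=\sum_{t=1}^TY_t.
$$
The $Y_t$ are independent, centered and unitarily invariant, with $\|Y_t\|_F\le k$. Their entries have variance $O(d^{-2})$. The Plancherel law is invariant under transposition, so $\mathbb E\|Y_t\|_F^2\to c_k$. Also $\operatorname{Var}\|\Gamma\|_F^2=O(T+T^2/d^2)=o(T^2)$.

For a unit vector $z$, the centered variable $d\,z^\dagger Y_tz$ is bounded in modulus by $k+kd\xi$, where $\xi$ has the law $\mathrm{Beta}(k,d-k)$. It therefore has exponential tails, uniformly in $d$. The net argument used for (7) gives $\mathbb E\|\Gamma\|=O(\sqrt{T/d})$, since $T\ge d$.

Fix $0<\epsilon<1/2$ and set $\alpha=(1+2\epsilon)^{-1}\sqrt{2b/(c_kT)}$. Since $b=o(d)$, the event
$$
\big|\|\Gamma\|_F^2-c_kT\big|\le\epsilon c_kT,\qquad\alpha\|\Gamma\|\le\epsilon
$$
has probability $1-o(1)$. Choose $\Delta=\alpha\Gamma$ on this event and $\Delta=0$ otherwise. For $|x|\le1/2$ we have $x-\log(1+x)\le x^2/2+|x|^3$, which gives $(I+\Delta)/d\in\mathcal D(b)$.

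The Shtarkov sum is the expected supremum of the likelihood ratio. Jensen's inequality and $\log(1+x)\ge x-x^2$ give
$$
\log S_T(\mathcal D(b)|\mathbf x^T)\ge\mathbb E\operatorname{tr}(\Delta\Gamma)-\alpha^2\,\mathbb E\sum_{t,j}\|V_{t,j}^\dagger\Gamma V_{t,j}\|_F^2.
$$
The first term is at least $(1-\epsilon-o(1))\alpha c_kT$. For the second, separate $Y_t$ from the other summands of $\Gamma$, which are independent of $V_{t,j}$. This gives the bound $O(\alpha^2T(1+T/d^2))$. It is $o(\alpha T)$ because $b=o(T)$ and $bT=o(d^4)$. Letting $\epsilon\downarrow0$ proves Theorem 4. ■

## Appendix C. Proof of Corollary 5

We use a packing of Haah et al. (2017). There is an absolute constant $c_0>0$ such that, for even $d$ and $0<t\le1/2$, there are at least $e^{c_0d^2}$ states with eigenvalues $(1\pm t)/d$ and pairwise trace-norm distances greater than $c_0t$. Each has $B(\rho)\le dt^2$.

Take $t=2\varepsilon/c_0$ and $m=\lfloor c_0d/(4t^2)\rfloor$. If $c$ is small enough, then $t\le1/2$, $m\ge2k$, and the bound (4) with $\pi=\nu_{I/d}$ is at most $c_0d^2/2$ on the packing.

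Fix the randomness of the protocol and run this learner on its measurements. The learner's predictions define a probability distribution $Q$ on transcripts. For every $\rho$ in the packing, the law of the transcript under $\rho$ is at most $e^{c_0d^2/2}Q$. The success events of different states are disjoint, so their success probabilities sum to at most $e^{c_0d^2/2}$. One of them is therefore at most $e^{-c_0d^2/2}$, also after averaging over the protocol's randomness. ■
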